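\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\PP}{\mathcal{P}}

\title{Contiguous Envy-Free Division of an $m$-layered Cake\\ among Any $n\ge 5m^2$ Agents with Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-layered cake models $m$ facilities that are open over the same period. A division is feasible if nobody holds two facilities at once, and contiguous if everybody holds each facility for at most one interval. Hosseini, Igarashi and Searns asked whether the whole cake always has a feasible, contiguous and envy-free division among $n\ge m$ agents. Igarashi and Meunier proved this when $n$ is a prime power. We prove it for every $n\ge 5m^2$, assuming that the valuations are continuous and monotone. This includes the standard additive model. Our division has at most $n+m-2$ cuts, which is optimal. Combined with the prime-power theorem, our result also settles existence for two layers and every $n\ge2$ under the same assumptions. The proof produces several nearly fair divisions by a parity argument, and then compares them, using monotonicity, to show that one is envy-free.
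\end{abstract}

\section{Introduction}

A laboratory owns a few instruments and must draw up a timetable for its many researchers. The researchers disagree about which instruments and which hours are valuable. Nobody can operate two instruments at once, and nobody wants to set up the same instrument twice. Can all the instrument time be handed out so that no researcher would prefer a colleague's timetable?

With one instrument this is classical cake cutting, and an envy-free division into intervals exists for any number of agents \cite{Str,Woo,Su}. With $m$ instruments it is the \emph{multi-layered} problem of Hosseini, Igarashi and Searns \cite{HIS}. The two requirements above are called \emph{feasibility} and \emph{contiguity}. Dividing each layer separately does not work, because an agent may be given the same hour in several layers.

Hosseini et al.\ left open whether a complete, feasible, contiguous and envy-free division always exists for $n\ge m$ agents. Igarashi and Meunier \cite{IM} proved that it does when $n$ is a prime power. That restriction comes from their topological method, and it left almost every $n$ undecided, even for two layers and additive valuations. We remove the restriction as soon as the number of agents is quadratic in the number of layers.

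\subsection{Our results}

Our main result is Theorem~\ref{thm:main}.

\begin{quote}
\emph{If $n\ge 5m^2$ agents have continuous monotone valuations over an $m$-layered cake, then there is a complete envy-free multi-allocation that is feasible and contiguous and has at most $n+m-2$ cuts.}
\end{quote}

Thus, for each $m$, the question of \cite{HIS} has a positive answer for all but at most $5m^2$ values of $n$. The number of cuts cannot be lowered, even for identical additive valuations (Theorem~\ref{thm:lower}). For two layers we obtain existence for every $n\ge2$ (Corollary~\ref{cor:two}). The main result also extends to groups and to one agent whose valuation is secret (Corollary~\ref{cor:groups}). These are existence theorems; we do not give a protocol, and we do not settle the range $m\le n<5m^2$ in general.

\begin{table}[htbp]
\centering
\caption{Existence of complete, feasible, contiguous and envy-free multi-allocations.}
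\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Agents ($n$) & Layers ($m$) & Preferences & Cuts, at most & Source\\ \hline
$2$ & $2$ & additive & $2$ & \cite{HIS}\\ \hline
prime power $n\ge m$ & any & closed & $m(n-1)$ & \cite{IM}\\ \hline
any $n\ge 5m^2$ & any & continuous, monotone & $n+m-2$ & Theorem~\ref{thm:main}\\ \hline
any $n\ge 2$ & $2$ & continuous, monotone & -- & Corollary~\ref{cor:two}\\ \hline
\end{tabular}
\end{table}

The theorem asks nothing of the factorization of $n$. For example, it covers $m=10$ and $n=504=7\cdot8\cdot9$, where every prime power dividing $n$ is smaller than $m$. In this case one cannot even begin by splitting the cake feasibly among a prime-power number of equal teams.

The proof has three steps. Let $q$ be the least power of two with $q\ge m$, and write $n=qb+r$ with $0\le r<q$.
\begin{enumerate}
\item In Section~\ref{sec:prelim} we construct a symmetric family of divisions of the cake into $q$ feasible \emph{tracks}, using few cuts.
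\item In Section~\ref{sec:balanced} we split each track into $b$ pieces and cut the remaining $r$ pieces from the left ends of the layers. For every distribution of these $r$ pieces among the layers, a parity argument gives a division that is envy-free unless they use up an entire layer.
\item In Section~\ref{sec:ef} we suppose that every distribution fails. We collect one used-up layer from each of $m$ failed divisions, and obtain a partition of the cake into only $O(m)$ intervals. Nearly every piece of a failed division lies strictly inside one of these intervals. Monotonicity then forces too many agents onto the few other pieces.
\end{enumerate}

\subsection{Related work}

Hosseini et al.\ \cite{HIS} obtain contiguous envy-free divisions of two layers for two agents, and for three agents of whom two have the same valuation. Without contiguity they prove existence for all $n\ge m$ when the densities are continuous. The closest work to ours is by Igarashi and Meunier \cite{IM}, who build on a method of Joji\'c, Panina and \v{Z}ivaljevi\'c \cite{JPZ}. Their theorem allows arbitrary closed preferences. In that generality the prime-power condition is necessary already for one layer \cite{AK}, so some assumption on the preferences is unavoidable. A similar gap between prime powers and other numbers appears in the known cut bounds for envy-free division into pieces of equal length \cite{KRS}.

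More is known about the weaker notion of proportionality for additive valuations. Feasible contiguous proportional divisions exist for all $n\ge m$ \cite{IM}. Procedures are given in \cite{HIS} for $2^a$ layers and by Sanpui \cite{San}, whose paper was our starting point, for $3\cdot2^a$ layers. Several cakes without the feasibility constraint are studied in \cite{CNS,NSZ}.

We borrow several ideas. Laying the layers end to end is McNaughton's wrap-around rule \cite{McN}. Repeated halving of a layered cake, and serving surplus agents from the end of a layer, appear in \cite{HIS,San}; the latter device is also used for three agents in \cite{IM}. Aggregating preferences into a fractional assignment is Gale's averaging trick \cite{Gale}, as used in \cite{Asa,IM}. Lemma~\ref{lem:top} is a version, with an added fixed-point condition, of the Borsuk--Ulam theorem for binary trees from Gromov's work on waists \cite{Gro,Mem}. To our knowledge, the family of divisions in Section~\ref{subsec:cut} has not been used for layered cakes, and the comparison argument in Section~\ref{sec:ef} is new.

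\section{Preliminaries}\label{sec:prelim}

We identify the $l$-th layer with $L_l=[l-1,l)$, so the $m$-layered cake is $\C=[0,m)$. The \emph{time} of a point is its fractional part. A \emph{layered piece} is a finite union of half-open intervals $[x,y)\subseteq\C$, and $|P|$ denotes the length of a piece $P$. Using half-open intervals is equivalent to the usual convention of ignoring shared endpoints.

A layered piece is \emph{contiguous} if it meets each layer in an interval, possibly empty. It is \emph{non-overlapping} if no two of its points have the same time. A \emph{multi-division} $\PP=(P_j)_{j\in J}$ is a partition of all of $\C$ into $n=|J|$ layered pieces, some of which may be empty. It is called
\begin{itemize}
\item \emph{contiguous} if all its pieces are contiguous;
\item \emph{feasible} if all its pieces are non-overlapping.
\end{itemize}
A \emph{segment} of a contiguous piece is a nonempty intersection of that piece with a layer. The number of \emph{cuts} of a contiguous multi-division is its total number of segments minus $m$.

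Each agent $i$ has a real-valued \emph{valuation} $V_i$ on the contiguous non-overlapping pieces. It is \emph{continuous} if it is continuous for the distance $|P\triangle Q|$. It is \emph{monotone} if $P\subseteq Q$ implies $V_i(P)\le V_i(Q)$, and \emph{strictly monotone} if $P\subsetneq Q$ implies $V_i(P)<V_i(Q)$. The additive valuations of \cite{HIS,San}, which integrate a non-negative density, are continuous and monotone.

Those papers also allow a layer to cover only a subinterval of the period. Our existence results include this case. Extend each layer to full length, value a piece by its intersection with the original cake, and delete the added parts at the end.

\subsection{Fairness notions}

A piece $P_j$ is a \emph{favorite} of agent $i$ in $\PP$ if $V_i(P_j)\ge V_i(P_{j'})$ for all $j'\in J$.

\medskip\noindent\textbf{Definition 1.} A \emph{complete multi-allocation} is a multi-division together with a bijection between its pieces and the agents. It is \emph{envy-free} if every agent receives a favorite piece.

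\medskip
It is convenient to let the number $N\ge1$ of agents differ from the number $n$ of pieces. The main case is $N=n$.

\medskip\noindent\textbf{Definition 2.} A \emph{fractional assignment} for $\PP$ is a non-negative matrix $(\alpha_{ij})$ such that $\sum_j\alpha_{ij}=n/N$ for each agent $i$, and $\alpha_{ij}>0$ only if $P_j$ is a favorite of $i$. The \emph{load} of $P_j$ is $D_j=\sum_i\alpha_{ij}$.

\medskip
The loads sum to $n$. Our aim is to make every load equal to $1$.

\subsection{The square-wave cut}\label{subsec:cut}

For $m\ge2$, let $q=2^a$ be the least power of two with $q\ge m$. Then
\[
2\le m\le q\le 2m-2.
\]
Consider the binary tree whose vertices are the words of length at most $a$ over $\{0,1\}$. Let $W$ be its set of $q$ leaves, and put $\lambda_k=2^{a-k}$.

A \emph{phase vector} $\theta$ assigns a number $\theta_u\in\R/2\lambda_k\Z$ to each word $u$ of length $k\ge1$, in such a way that the phases of two siblings of length $k$ differ by $\lambda_k$. The phase vectors form a torus $\Theta$ of dimension $q-1$. Its coordinates are the numbers $\theta_{u0}$, where $u$ ranges over the non-leaf words.

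For a word $u$ of length $k\ge1$, define the periodic set
\[
H_u=[\theta_u,\theta_u+\lambda_k)+2\lambda_k\Z\ \subseteq\ \R .
\]
Translation by an odd multiple of $\lambda_k$ maps $H_u$ onto its complement, which is the set belonging to the sibling of $u$. Let $T_u$ be the intersection of the sets $H_{u'}$ over all nonempty prefixes $u'$ of $u$, including $u$ itself. For the empty word put $T_u=\R$. The sets $T_w$, $w\in W$, partition $\R$. We call the pieces $T_w\cap\C$ the \emph{tracks} of $\theta$. When $m=2$ they are the diagonal pieces $LR(x)$ and $RL(x)$ of \cite{HIS}.

\begin{figure}[htbp]
\centering
\begin{tabular}{c|c|c|c|c|}
time & $[0,\frac14)$ & $[\frac14,\frac12)$ & $[\frac12,\frac34)$ & $[\frac34,1)$\\[2pt] \hline
$L_1$ & 11 & 11 & 00 & 00\\ \hline
$L_2$ & 00 & 01 & 01 & 01\\ \hline
$L_3$ & 01 & 00 & 11 & 10\\ \hline
$L_4$ & 10 & 10 & 10 & 11\\ \hline
\end{tabular}
\caption{The tracks for $m=q=4$ and $\theta_0=\frac12$, $\theta_{00}=\frac14$, $\theta_{10}=\frac34$. There are six cuts.}
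\end{figure}

\begin{lemma}\label{lem:tracks}
For every $\theta\in\Theta$, the tracks form a feasible and contiguous multi-division with at most $q+2m-2$ segments.
\end{lemma}

\begin{proof}
The gaps of each $H_u$ have length at least $1$, so $H_u$ meets each layer in an interval. An intersection of intervals is an interval, and hence the tracks are contiguous.

Next we claim that for every word $u$ of length $k$,
\begin{equation}\label{eq:sep}
\text{no two points of $T_u$ differ by a multiple $d$ of $\lambda_k$ with $0<d<q$.}
\end{equation}
Indeed, such a $d$ is an odd multiple of $\lambda_h$ for some $1\le h\le k$. If $u'$ is the prefix of $u$ of length $h$, then $H_{u'}$ cannot contain both points. For leaves we have $\lambda_a=1$, so \eqref{eq:sep} and $m\le q$ give feasibility.

To count segments, let $w(x)$ be the leaf with $x\in T_{w(x)}$. This is a right-continuous step function on $\R$. Charge each jump $x$ to the longest common prefix $u$ of $w(x)$ and the left limit $w(x-)$. If $u$ has length $k$, then $x\in T_u$ and $x\in\theta_{u0}+\lambda_{k+1}\Z$. Among three such points, two would differ by a multiple of $2\lambda_{k+1}=\lambda_k$. By \eqref{eq:sep}, each of the $q-1$ non-leaf words is therefore charged with at most two jumps in $(0,q]$.

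Also by \eqref{eq:sep}, $w(l-1)\ne w(l)$ for every integer $l$. Thus $(m,q]$ contains at least $q-m$ jumps, and $(0,m]$ contains at most $2(q-1)-(q-m)=q+m-2$. These jumps split the $m$ layers into at most $q+2m-2$ segments.
\end{proof}

\section{Balanced multi-layered cake cutting}\label{sec:balanced}

Let $m\ge2$ and $n\ge q$, and write $n=qb+r$ with $0\le r<q$. A \emph{plan} is a vector $\rho=(\rho_1,\dots,\rho_m)$ of non-negative integers with sum $r$. Given a plan, we index the $n$ pieces by the disjoint union
\[
J=\{(w,k):w\in W,\ 1\le k\le b\}\ \sqcup\ \{(l,k):1\le l\le m,\ 1\le k\le\rho_l\}.
\]
Let $K\subseteq\R^J$ be the polytope of all $z\ge0$ such that
\[
\sum_{k=1}^b z_{w,k}=1\quad(w\in W),\qquad\qquad \sum_{k=1}^{\rho_l}z_{l,k}\le1\quad(1\le l\le m).
\]
A pair $(\theta,z)\in\Theta\times K$ determines a multi-division $\PP_\rho(\theta,z)$ with two kinds of pieces.
\begin{itemize}
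\item The \emph{short pieces} $P_{l,1},\dots,P_{l,\rho_l}$ are consecutive intervals of lengths $z_{l,1},\dots,z_{l,\rho_l}$, starting at the left end of $L_l$.
\item The \emph{track piece} $P_{w,k}$ consists of the points of $T_w\cap\C$ that lie in no short piece and whose time lies in
\[
[\,z_{w,1}+\dots+z_{w,k-1},\ \ z_{w,1}+\dots+z_{w,k}\,).
\]
\end{itemize}
Every piece is a finite Boolean combination of continuously moving intervals, so it depends continuously on $(\theta,z)$. If $z_j=0$, then $P_j$ is empty. We call a layer \emph{exhausted} if its short pieces cover it.

\begin{lemma}\label{lem:family}
The multi-division $\PP_\rho(\theta,z)$ is feasible and contiguous. Its $n-r$ track pieces have at most $n-r+2m-2$ segments in total, and it has at most $n+m-2$ cuts.
\end{lemma}

\begin{proof}
A short piece is an interval of one layer. A track piece is contained in a track, so it is non-overlapping. In each layer it is the intersection of three intervals: the part of the track in that layer, a time window, and the part left by the short pieces.

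Since a track is non-overlapping, splitting it at a given time adds at most one segment. Removing an initial interval of each layer adds none. By Lemma~\ref{lem:tracks}, the track pieces have at most $q+2m-2+q(b-1)=n-r+2m-2$ segments. The short pieces have at most $r$ segments, which gives the bound on cuts.
\end{proof}

Let $G$ be the group of automorphisms of the rooted binary tree. It has order $2^{q-1}$. It acts on $\Theta$ by $(g\theta)_{gu}=\theta_u$. This action is free: if $g$ is not the identity, then a shortest word moved by $g$ is sent to its sibling, whose phase is different.

The group also acts on $J$, by sending $(w,k)$ to $(gw,k)$ and fixing the indices of the short pieces. It therefore permutes the coordinates of $\R^W$ and $\R^J$, and it preserves $K$. By construction,
\begin{equation}\label{eq:equiv}
P_{gj}(g\theta,gz)=P_j(\theta,z).
\end{equation}
A map is \emph{equivariant} if it commutes with $G$. The nearest-point projection $\operatorname{pr}\colon\R^J\to K$ is continuous and equivariant.

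\begin{lemma}\label{lem:top}
Let $F\colon\Theta\times K\to\R^W$ and $\varphi\colon\Theta\times K\to K$ be continuous and equivariant. Then there is a pair $(\theta,z)$ such that $\varphi(\theta,z)=z$ and all coordinates of $F(\theta,z)$ are equal.
\end{lemma}

\begin{proof}
Let $E\subseteq\R^W$ be the subspace of vectors with coordinate sum zero, and let $F^\circ$ be the orthogonal projection of $F$ onto $E$. Define
\[
f_1\colon\Theta\times\R^J\to E\oplus\R^J,\qquad
f_1(\theta,z)=\bigl(F^\circ(\theta,\operatorname{pr}z),\ z-\varphi(\theta,\operatorname{pr}z)\bigr).
\]
It suffices to find a zero of $f_1$. Its domain and target both have dimension $q-1+n$.

We compare $f_1$ with an explicit map. Write $w|k$ for the prefix of $w$ of length $k$, and put
\[
S(\theta)_w=\sum_{k=1}^a\sin(\pi\theta_{w|k}/\lambda_k).
\]
The map $S$ is equivariant. For a non-leaf word $u$, let $\chi_u\in\R^W$ equal $1$ on the leaves below $u0$, $-1$ on the leaves below $u1$, and $0$ elsewhere. These $q-1$ vectors form an orthogonal basis of $E$. Siblings contribute opposite sines, so
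\[
S(\theta)=\sum_{k=0}^{a-1}\ \sum_{u\in\{0,1\}^k}\sin(\pi\theta_{u0}/\lambda_{k+1})\,\chi_u .
\]
Each sine has two simple zeros on its circle. Hence $S\colon\Theta\to E$ has exactly $2^{q-1}$ zeros, all regular. Since $G$ acts freely and has order $2^{q-1}$, these zeros form one orbit.

The point $c=\operatorname{pr}(0)$ is fixed by $G$. Put $f_0(\theta,z)=(S(\theta),z-c)$ and $f_t=(1-t)f_0+tf_1$ for $0\le t\le1$. At any zero of $f_t$ we have
\[
z=(1-t)c+t\varphi(\theta,\operatorname{pr}z)\in K.
\]
Choose a closed ball $B$ centered at the origin with $K$ in its interior. The quotient $M=(\Theta\times B)/G$ is a compact smooth manifold with boundary. The equivariant homotopy $f_t$ descends to a section of a vector bundle of rank $\dim M$ over $M\times[0,1]$. This section has no zero on $\partial M\times[0,1]$, and it has exactly one zero on $M\times\{0\}$, which is regular.

Suppose that $f_1$ has no zero. A sufficiently small perturbation makes the section smooth and transverse to the zero section, keeps the two properties just stated, and creates no zero on $M\times\{1\}$. Its zero set is then a compact one-dimensional manifold with exactly one boundary point. This is impossible.
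\end{proof}

\noindent\textbf{Definition 3.} A multi-division $\PP_\rho(\theta,z)$ is \emph{balanced} if it has a fractional assignment in which
\begin{itemize}
\item[(B1)] all track pieces have the same load $\gamma$;
\item[(B2)] every short piece has load at most $1$, with equality if its layer is not exhausted.
\end{itemize}
The short pieces then carry a total load between $0$ and $r$. Therefore
\begin{equation}\label{eq:gamma}
1\le\gamma\le\frac{n}{n-r}.
\end{equation}
If no layer is exhausted, then all $n$ loads equal $1$.

\begin{lemma}\label{lem:balanced}
If the valuations are continuous and strictly monotone, then every plan has a balanced multi-division.
\end{lemma}

\begin{proof}
Fix a plan. For each agent $i$, the function $\max_jV_i(P_j)-V_i(\emptyset)$ is positive and continuous on the compact set $\Theta\times K$. Take $\varepsilon>0$ smaller than the minima of all these functions, and define
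\[
e_{ij}=\max\Bigl\{0,\ \varepsilon+V_i(P_j)-\max_{j'}V_i(P_{j'})\Bigr\},\qquad
\alpha_{ij}=\frac nN\cdot\frac{e_{ij}}{\sum_{j'}e_{ij'}},\qquad D_j=\sum_i\alpha_{ij}.
\]
The denominators are at least $\varepsilon$, so these are continuous functions of $(\theta,z)$. By the choice of $\varepsilon$,
\begin{equation}\label{eq:hungry}
z_j=0\quad\Longrightarrow\quad D_j=0.
\end{equation}
Put $\psi_j=1-D_j$, and let
\[
F_w=\sum_{k=1}^bD_{w,k},\qquad \varphi(\theta,z)=\operatorname{pr}\bigl(z+\psi(\theta,z)\bigr).
\]
Both maps are equivariant by \eqref{eq:equiv}. Take $(\theta,z)$ from Lemma~\ref{lem:top}. The equation $z=\operatorname{pr}(z+\psi)$ says that $z$ maximizes the linear function $\langle\psi,\cdot\rangle$ over $K$. Since $K$ is a product, this holds in each factor separately.

\smallskip\noindent\textbf{Track pieces.} Fix $w$, and put $\mu=\max_k\psi_{w,k}\le1$. If $z_{w,k}>0$, then maximality gives $\psi_{w,k}=\mu$. If $z_{w,k}=0$, then $\psi_{w,k}=1$ by \eqref{eq:hungry}, and again $\psi_{w,k}=\mu$. Thus $D_{w,k}$ does not depend on $k$. The sums $F_w$ are equal, so it does not depend on $w$ either. This is (B1).

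\smallskip\noindent\textbf{Short pieces.} Fix $l$ with $\rho_l\ge1$, and put $\mu=\max\{0,\max_k\psi_{l,k}\}\in[0,1]$. The same two cases show that $\psi_{l,k}=\mu$ for all $k$. Hence $D_{l,k}=1-\mu\le1$. If $\mu>0$, then maximality forces $\sum_kz_{l,k}=1$, so the layer is exhausted. This is (B2).

\smallskip
Finally, let $\varepsilon\to0$ along a sequence for which $\theta$, $z$ and $\alpha$ converge. A positive entry $\alpha_{ij}$ means that $V_i(P_j)$ is within $\varepsilon$ of the maximum. By continuity, the limit matrix is a fractional assignment for the limit multi-division. Condition (B1) and the inequalities in (B2) pass to the limit. A layer that is not exhausted in the limit is not exhausted in any sufficiently late term of the sequence, so the equalities in (B2) hold as well.
\end{proof}

\section{Envy-free multi-layered cake cutting}\label{sec:ef}

It remains to find a balanced multi-division with no exhausted layer. We do this by comparing balanced multi-divisions that come from different plans. Recall that $q$ is the least power of two with $q\ge m$, and that $r$ is the remainder of $n$ modulo $q$. The condition we need is
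\begin{equation}\tag{$*$}\label{eq:star}
r=0\qquad\text{or}\qquad n-r>m(r+3m-3).
\end{equation}
For positive $n$, it implies $n\ge q$. If $m\ge2$, then $r\le2m-3$, and so
\[
r+m(r+3m-3)\le5m^2-4m-3.
\]
Hence \eqref{eq:star} holds for every $n\ge5m^2$.

\begin{theorem}\label{thm:loads}
Let $n\ge m\ge2$ satisfy \eqref{eq:star}, and let $N\ge1$ agents have continuous monotone valuations. Then some feasible and contiguous multi-division into $n$ pieces, with at most $n+m-2$ cuts, has a fractional assignment in which every load is $1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:family}, it suffices to find such an assignment for one of the multi-divisions $\PP_\rho(\theta,z)$. In Steps 1--4 we assume that the valuations are strictly monotone.

\smallskip\noindent\textbf{Step 1: the capacity of a layer.}
Consider all balanced multi-divisions, over all plans, in which layer $l$ is exhausted. Let $s_l$ be the least value of $\rho_l$ that occurs among them, with $s_l=\infty$ if there are none. Note that $s_l\ge1$.

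If $\sum_l(s_l-1)\ge r$, choose a plan with $\rho_l\le s_l-1$ for every $l$. Lemma~\ref{lem:balanced} gives a balanced multi-division for this plan. By the definition of the $s_l$, it has no exhausted layer. All its loads are therefore $1$, and we are done.

Otherwise $r\ge1$, every $s_l$ is finite, and
\begin{equation}\label{eq:s}
\sum_{l=1}^m s_l\le r+m-1.
\end{equation}
We show that this contradicts \eqref{eq:star}.

\smallskip\noindent\textbf{Step 2: a coarse partition.}
For each $l$, fix a balanced multi-division $\PP^l$ in which layer $l$ is exhausted by $s_l$ short pieces. Let $\Pi_l$ be the set of nonempty short pieces of $\PP^l$ in layer $l$. Then $\Pi=\Pi_1\cup\dots\cup\Pi_m$ is a partition of $\C$ into intervals, each inside one layer. By \eqref{eq:s}, it has at most $r+m-1$ members.

Let each agent $i$ choose a member $Q_i$ of $\Pi$ that maximizes $V_i$. There is a layer $l$ for which the set
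\[
A=\{i:Q_i\in\Pi_l\}
\]
contains at least $N/m$ agents. From now on we work with $\PP^l$ and with a fractional assignment $\alpha$ for it that satisfies (B1) and (B2).

Call a piece of $\PP^l$ \emph{ordinary} if it is a proper subset of a member of $\Pi$, and \emph{exceptional} otherwise. Let $i\in A$, and let $P\subsetneq Q\in\Pi$. Then
\[
V_i(P)<V_i(Q)\le V_i(Q_i).
\]
But $Q_i$ is itself a piece of $\PP^l$. Thus \emph{every favorite piece of an agent in $A$ is exceptional}.

\smallskip\noindent\textbf{Step 3: few pieces are exceptional.}
By \eqref{eq:gamma}, each track piece is a favorite of some agent. By strict monotonicity, it is nonempty. The $n-r$ track pieces have at most $n-r+2m-2$ segments by Lemma~\ref{lem:family}. Consequently, at most $2m-2$ of them meet more than one layer. No short piece does so.

Empty pieces are ordinary, so every other exceptional piece is a nonempty interval $[x,y)$ of one layer. Associate with it the member $[c,d)$ of $\Pi$ that contains $x$. Since the piece is exceptional, $y\ge d$, and the piece contains $[x,d)$. Two disjoint pieces cannot both contain a final part of $[c,d)$, so this association is injective. Altogether, the number of exceptional pieces is at most
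\[
(2m-2)+(r+m-1)=r+3m-3.
\]

\smallskip\noindent\textbf{Step 4: counting the load.}
The agents in $A$ have total weight at least $n/m$ in $\alpha$. By Step 2, all of this weight lies on exceptional pieces. By (B2) and \eqref{eq:gamma}, every piece has load at most $n/(n-r)$. Hence
\[
\frac nm\le(r+3m-3)\,\frac{n}{n-r},
\]
that is, $n-r\le m(r+3m-3)$. Since $r\ge1$, this contradicts \eqref{eq:star}.

\smallskip\noindent\textbf{Step 5: monotone valuations.}
If $V_i$ is continuous and monotone, then $V_i(P)+\delta|P|$ is continuous and strictly monotone for every $\delta>0$. For these valuations, Steps 1--4 give a multi-division $\PP_\rho(\theta,z)$ and a fractional assignment $\alpha$ with all loads $1$. There are finitely many plans, and each has a compact parameter space. Let $\delta\to0$ along a sequence for which $\rho$ is constant and $\theta$, $z$ and $\alpha$ converge. By continuity, the limit matrix is a fractional assignment for the original valuations. Its loads are all $1$.
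\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n\ge5m^2$ agents have continuous monotone valuations over an $m$-layered cake. Then there is a complete envy-free multi-allocation that is feasible and contiguous and has at most $n+m-2$ cuts. The same holds for all $n\ge m\ge2$ that satisfy \eqref{eq:star}.
\end{theorem}

\begin{proof}
The case $m=1$ is the classical theorem \cite{Str,Woo,Su}. For $m\ge2$, apply Theorem~\ref{thm:loads} with $N=n$. The fractional assignment is a doubly stochastic matrix. By the Birkhoff--von Neumann theorem, its support contains a perfect matching. This matching gives every agent a favorite piece.
\end{proof}

The bound on the number of cuts is sharp.

\begin{theorem}\label{thm:lower}
For all $n\ge m$, there is an additive valuation such that, if all $n$ agents share it, every complete envy-free multi-allocation that is feasible and contiguous has at least $n+m-2$ cuts.
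\end{theorem}

\begin{proof}
Take $V(P)=|P\cap L_1|$. Envy-freeness gives every agent a part of $L_1$ of length $1/n$, so $L_1$ has $n-1$ cuts. By feasibility, no agent can also hold the whole of another layer. Each of the other $m-1$ layers is therefore cut at least once.
\end{proof}

For the next corollary we use Theorem 1 of \cite{IM}: if $n\ge m$ is a prime power and the $n$ agents have closed preferences, then a complete envy-free multi-allocation that is feasible and contiguous exists. Continuous valuations induce closed preferences.

\begin{corollary}\label{cor:two}
For two layers and any $n\ge2$ agents with continuous monotone valuations, there is a complete envy-free multi-allocation that is feasible and contiguous.
\end{corollary}

\begin{proof}
Here $q=2$, so \eqref{eq:star} holds for every even $n$ and every odd $n\ge11$. The remaining values $3,5,7,9$ are prime powers.
\end{proof}

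Igarashi and Meunier also consider groups and an agent whose preferences are unknown. Both variants follow from Theorem~\ref{thm:loads}.

\begin{corollary}\label{cor:groups}
Let $n\ge m\ge2$ satisfy \eqref{eq:star}, and let the given valuations be continuous and monotone. Each of the following can be achieved by a feasible and contiguous multi-division into $n$ pieces with at most $n+m-2$ cuts.
\begin{enumerate}
\item[(i)] Given $N\ge n$ agents, each agent is assigned to a favorite piece, and each piece is shared by $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$ agents.
\item[(ii)] Given $n-1$ agents, whichever piece a further agent takes, the given agents can be matched to favorite pieces among those that remain.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), multiply the matrix of Theorem~\ref{thm:loads} by $N/n$. Its row sums become $1$ and its column sums become $N/n$. By integrality of network flows, its support contains a $0/1$ matrix with row sums $1$ and column sums $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$.

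For (ii), take $N=n-1$. Any $k\ge1$ agents have total weight $kn/(n-1)>k$, so together they have at least $k+1$ favorite pieces. Hall's condition therefore survives the removal of any one piece.
\end{proof}

\section{Discussion}

For continuous monotone valuations and $n\ge5m^2$, envy-freeness is compatible with completeness, feasibility and contiguity. It costs at most $m-1$ more cuts than for a single layer. Symmetry handles all but fewer than $2m$ of the pieces, and monotonicity finds room for the rest. Several questions remain.

\begin{itemize}
\item \textbf{A linear threshold.} The bound is quadratic because each of $m$ different multi-divisions may contain on the order of $m$ exceptional pieces. We do not know whether $n\ge Cm$ agents suffice for an absolute constant $C$.

\item \textbf{As many agents as layers.} When $n=m$, every piece of a feasible multi-division has length $1$, so adding a constant to all densities changes no preference. A positive answer for additive valuations would therefore give connected envy-free divisions of a single cake with bounded signed densities. That is a case of the problem raised by Segal-Halevi \cite{SH}, and our argument does not reach it.

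\item \textbf{Computation.} Our proof gives no efficient procedure. It would be interesting to know whether a suitable plan can be found without computing balanced multi-divisions.
\end{itemize}

\end{document}
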